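# The Statistical Price of Choice: Sample Complexity of Large Near-Optimal Set-Valued Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A set-valued policy (SVP) offers several actions in each state and should stay near-optimal whichever of them are taken. We study how much data is needed to learn such a policy with size within a factor $\alpha$ of the largest possible. The setting is a discounted MDP with a generative model, known non-negative rewards, $S$ states, $A\le S$ actions and effective horizon $H\gtrsim\log_A S$. The sub-optimality margin and an additive tolerance are fixed, and size is averaged with arbitrary known state weights.

Up to logarithms, the minimax sample complexity is $S^2AH/\alpha$ when $\alpha$ is below a small multiple of $\min\{A,H/\log_A S\}$. It drops to $SAH$, the cost of one near-optimal policy, once $\alpha$ exceeds $A$ or a large multiple of $H$. For constant $\alpha$ and large enough $A$ and $H/\log_A S$, a nearly quadratic lower bound holds even for uniform weights and acyclic MDPs. In contrast, among SVPs that contain a given default policy and are near-optimal relative to it, a nearly largest one can be learned from a sample nearly linear in $SA$. Our learners that approach the maximum size use exponential computation.

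## 1 Introduction

Reinforcement learning (RL) usually ends with one recommended action per state. A clinician is often better served by a short list, because side effects, costs and patient wishes are seldom part of the reward. Such a list should be safe, in that no sequence of choices from it loses much value. It should also be as long as safety allows.

Fard & Pineau (2011) formalized this goal and computed the largest near-optimal SVP of a known MDP by mixed-integer programming. Tang et al. (2020) removed the need for a model. Their near-greedy rule leads to a temporal difference algorithm, which they analyze on directed acyclic graphs (DAGs). On small chain environments, when it converged, the rule gave sets almost as large as those of the integer program.

This raises a basic question. One near-optimal policy can be learned from far fewer samples than the $S^2A$ entries of the transition table. Can most of the available choice be learned as cheaply? We show that in general it cannot, and we quantify the cost. Our contributions are:

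- a lower bound, for every learner, that is nearly quadratic in $S$ and holds for approximation factors up to order $\min\{A,H/\log_A S\}$, provided $A\le S$ and $H\gtrsim\log_A S$;
- a learner that matches it up to logarithms in $S$, $A$, $H$ and the approximation factor, for fixed margin and tolerance and worst-case state weights;
- a proof that the cost falls to that of a single policy once the factor reaches order $\min\{A,H\}$; and
- a learner with sample size nearly linear in $SA$ that almost attains the maximum size when all competing SVPs contain a given default policy.

## 2 Background

We consider finite MDPs with $S$ states, $A\ge2$ actions, discount factor $\gamma\in[1/2,1)$ and horizon $H=1/(1-\gamma)$. Rewards are known and scaled to $r(s,a)\in[0,1/H]$, so values lie in $[0,1]$. The next-state laws $P_{sa}$ are unknown. A learner adaptively queries pairs $(s,a)$ and receives independent draws from $P_{sa}$. For a vector $W$, write
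$$Q_W(s,a)=r(s,a)+\gamma P_{sa}W .$$
Vector inequalities are entrywise.

### 2.1 Set-Valued Policies and Their Values

**Definition 1.** An SVP $\pi$ assigns a non-empty action set $\pi(s)$ to each state. Its worst-case value $V^\pi$ is the unique solution of $V^\pi(s)=\min_{a\in\pi(s)}Q_{V^\pi}(s,a)$. For a known distribution $\mu$ on states, its size is $|\pi|_\mu=\sum_s\mu(s)|\pi(s)|$.

Uniform $\mu$ gives the average policy size of Tang et al. (2020). Other weights can express how often each state occurs.

The operator defining $V^\pi$ is a monotone contraction. Hence, for $\beta\ge0$,
$$Q_W(s,a)\ge W(s)-\beta/H\quad\text{for all } s \text{ and } a\in\pi(s)\qquad\Longrightarrow\qquad V^\pi\ge W-\beta. \tag{1}$$
When the premise holds with $\beta=0$, we say that $W$ *certifies* $\pi$.

### 2.2 Near-Optimal SVPs

Throughout, $0<\Delta\le\zeta\le1/8$, where $\zeta$ is the sub-optimality margin and $\Delta$ is a tolerance for estimation error.

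**Definition 2.** An SVP is *$\zeta$-optimal* if $V^\pi\ge(1-\zeta)V^*$, and *safe* if $V^\pi\ge(1-\zeta)V^*-\Delta$. Let $\mathrm{OPT}$ be the largest size of a $\zeta$-optimal SVP. For $\alpha\ge1$, an SVP is *$\alpha$-competitive* if it is safe and $|\pi|_\mu\ge\mathrm{OPT}/\alpha$.

Known hardness results for size objectives are computational. Dräger et al. (2015) prove NP-hardness of permissive controller synthesis. Song & Marrero (2026) prove NP-hardness results for SVPs under a given set of plausible models, and give certified augmentation procedures. Hamel-De le Court et al. (2026) construct shields from learned robust models. We know of no published sample complexity bounds for competing with $\mathrm{OPT}$.

### 2.3 Sample Complexity

**Definition 3.** $N^*(\alpha)$ is the least $N$ with the following property. For every $r$ and $\mu$, some learner making at most $N$ queries returns, for every $P$, an $\alpha$-competitive SVP with probability at least $2/3$.

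In our scaling, a single $\Delta$-optimal policy can be learned from $\tilde O(SAH/\Delta^2)$ samples, and this rate is optimal (Azar et al., 2013; Agarwal et al., 2020; Li et al., 2020). A quadratic dependence on $S$ is known for reward-free exploration, where one data set must serve every reward function (Jin et al., 2020). Here there is a single known reward function.

## 3 Methods

We first describe a family of value functions, then two learners built on it, and then the results.

### 3.1 Pinned Value Functions

For a set of states $K$ and $w\in[0,1]^K$, let $U[K,w]$ be the unique solution of
$$U(s)=w(s)\quad(s\in K),\qquad U(s)=\max_aQ_U(s,a)\quad(s\notin K).$$
Thus the value is pinned on $K$, and behavior elsewhere is greedy. Monotonicity and contraction give three properties:

- $U[K,w]\in[0,1]^S$, and it is 1-Lipschitz in $w$ in the sup norm.
- Pinning further states at their current values does not change it.
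- It does not depend on the transitions out of $K$.

With nothing pinned, it equals $V^*$.

### 3.2 Learning Large SVPs

Both learners draw $m$ samples from every pair. Hats denote quantities in the resulting empirical MDP. Put
$$\Gamma=\zeta H/\Delta .$$

**Algorithm 1 (block search).**

1. Split the states into $\min\{S,\lfloor\alpha\rfloor\}$ blocks, each of size at most $2S/\alpha+1$.
2. For each block $K$ and each choice of non-empty sets $\pi(s)$, $s\in K$, solve
$$\hat W(s)=\min_{a\in\pi(s)}\hat Q_{\hat W}(s,a)\ \ (s\in K),\qquad \hat W(s)=\max_a\hat Q_{\hat W}(s,a)\ \ (s\notin K). \tag{2}$$
Outside $K$, let $\pi(s)$ consist of one maximizing action.
3. Among the candidates with $\hat W\ge(1-\zeta)\hat V^*-\Delta/2$, return the largest.

**Algorithm 2 (random pinning).**

1. Set $\hat f=\max\{0,(1-\zeta)\hat V^*-\Delta/2\}$.
2. Form $K$ by including each state independently with probability $1/(12\Gamma)$.
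3. Compute $\hat W=\hat U[K,\hat f|_K]$ and $\pi(s)=\{a:\hat Q_{\hat W}(s,a)\ge\hat W(s)\}$.
4. Run steps 2 and 3 a total of $\lceil48\Gamma\log(2/\delta)\rceil$ times on the same data, and return the largest SVP found.

Algorithm 1 is an exhaustive search. Algorithm 2 only solves ordinary MDPs.

### 3.3 Theoretical Analysis

Let $d=\lceil\log_AS\rceil+2$. Below, $c>0$ is a small absolute constant and $S_0$ is a large one. The lower bounds assume
$$S\ge S_0,\qquad A\le S,\qquad H\ge2d. \tag{3}$$

**Theorem 1.** *Fix $\zeta$ and $\Delta$, and assume (3). Then*
$$N^*(\alpha)=\begin{cases}\tilde\Theta\!\left(S^2AH/\alpha\right)&\text{if }1\le\alpha\le c\min\{A,\ \Gamma/d\},\\[2pt] \tilde\Theta(SAH)&\text{if }\alpha\ge\min\{A,\ 48\Gamma\}.\end{cases}$$
*Here $\tilde\Theta$ hides logarithmic factors and the dependence on $\zeta$ and $\Delta$.*

The two ranges are separated by a factor $O(d)$, which is constant when $A\ge S^{\Omega(1)}$. Theorem 1 follows from the next three results, together with the fact that every safe SVP is $A$-competitive.

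**Theorem 2.** *Assume (3). The following bounds hold even if the learner is told $V^*$.*

*(a) If $\alpha\le c\min\{A,\Gamma/d\}$, then $N^*(\alpha)\ge cS^2A\Gamma/(\alpha\log S)$.*

*(b) In the same range, $cS^2A\Gamma/(\alpha^2\log S)$ queries are needed for uniform $\mu$.*

*(c) For each $\alpha$ there is $c_\alpha>0$ such that, if $\min\{A,H/d\}\ge1/c_\alpha$, then $c_\alpha S^2A/\log S$ queries are needed for uniform $\mu$ on MDPs that are DAGs apart from absorbing terminal states.*

*(d) For every $\alpha$, $N^*(\alpha)\ge cSAH$.*

**Theorem 3.** *On every MDP, Algorithm 1 is $\alpha$-competitive with probability at least $1-\delta$ for some*
$$m=O\!\left(\frac H{\Delta^2}\Big[\Big(1+\frac S\alpha\Big)\log\frac H\Delta+\log\frac{SA}\delta\Big]\right).$$

**Theorem 4.** *On every MDP, Algorithm 2 is $48\Gamma$-competitive with probability at least $1-\delta$ for some $m=O\big(H\Delta^{-2}\log\frac{SAH}{\Delta\delta}\big)$.*

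The hard instances of Theorem 2 have many optimal policies, and few of them can be enlarged to a large safe SVP. Our last result shows that the quadratic cost disappears once the policy to be enlarged is given. For a deterministic policy $\sigma$, let $\mathrm{OPT}_\sigma$ be the largest size of an SVP that contains $\sigma$ and satisfies $V^\pi\ge(1-\zeta)V^\sigma$.

**Theorem 5.** *Given $\sigma$ and $\eta,\delta\in(0,1)$, some learner makes $\tilde O\big(SAH^4/(\eta^2\Delta^3)\big)$ queries in expectation and, with probability at least $1-\delta$, returns an SVP $\pi$ containing $\sigma$ with*
$$V^\pi\ge(1-\zeta)V^\sigma-\Delta,\qquad|\pi|_\mu\ge(1-\eta)\mathrm{OPT}_\sigma .$$

*Remark.* If $V^\sigma\ge V^*-\Delta$, this output is safe with tolerance $2\Delta$, and it competes with every $\zeta$-optimal SVP containing $\sigma$. The learner uses exhaustive search.

Section 4 proves Theorem 2(a) and (b). Appendix A proves (c) and (d), Appendix B proves Theorems 3 and 4, and Appendix C proves Theorem 5.

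## 4 Environments That Hide Choice

A risky action can be offered in many states if the rest of the policy ensures that none of these states is reached afterwards. The learner must therefore find a transition that avoids a large set of states. We make such a transition hard to recognize, and hide it among many others.

The first step uses moment matching, as in lower bounds for support size estimation (Raskhodnikova et al., 2009; Valiant & Valiant, 2011; Wu & Yang, 2019). The second uses a routing tree, a standard device in RL lower bounds (see Domingues et al., 2021).

### 4.1 Transitions That Look Alike

**Lemma 1.** *There is an absolute constant $C_0\ge1$ such that, for every $k\ge2$, there are laws $\nu_0$ on $[1,k^2]$ and $\nu_1$ on $[0,k^2]$ with the same first $k$ moments, with mean at most $C_0$, and with $\nu_1(\{0\})\ge1/C_0$.*

*Proof.* Let $Y=\{0,2,3\}\cup\{1,4,\dots,k^2\}$ and $\omega_y=\prod_{z\in Y\setminus\{y\}}(y-z)^{-1}$. Comparing leading coefficients in Lagrange's formula gives $\sum_y\omega_yy^j=0$ for $0\le j\le k$. For $y\ne0$,
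$$\Big|\frac{\omega_y}{\omega_0}\Big|=\prod_{z\in Y\setminus\{0,y\}}\frac z{|z-y|}.$$
For $y\in\{2,3\}$ this is bounded uniformly in $k$, because $\sum_j j^{-2}<\infty$. For $y=j^2$ it equals
$$\frac{2(k!)^2}{(k-j)!\,(k+j)!}\cdot\frac6{|(j^2-2)(j^2-3)|}\le\frac{12}{|(j^2-2)(j^2-3)|}.$$
Hence $\sum_yy|\omega_y|\le C_0|\omega_0|$ for an absolute constant $C_0$.

Let $\nu_1$ be proportional to $|\omega_y|$ on the points where $\omega_y$ has the sign of $\omega_0$. Let $\nu_0$ be proportional to $|\omega_y|$ on the other points. The two normalizing constants have a common value $Z$, and the first $k$ moments agree. Finally, $|\omega_0|\le Z\le C_0|\omega_0|$, which gives both stated bounds. ∎

For $u\in[0,\infty)^n$ and $q\in(0,1]$, let $p_u$ be the law on $\{0,1,\dots,n\}$ proportional to
$$(1,\ qu_1/n,\ \dots,\ qu_n/n).$$
Take $k=\lceil\log_2(100n)\rceil$. We call $p_u$ *ordinary* when $u\sim\nu_0^{\otimes n}$ and *planted* when $u\sim\nu_1^{\otimes n}$.

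**Lemma 2.** *Let $n$ be large and $m_0=\lfloor n/(24kq)\rfloor$. After averaging over $u$, the laws of $m_0$ independent draws from an ordinary and from a planted $p_u$ are within $0.02$ in total variation.*

*Proof.* Run independent Poisson processes with rate $1$ for mark $0$ and rate $qu_i/n$ for mark $i$. Given $u$, the marks in time order are independent draws from $p_u$. Observe them until time $T=n/(12kq)$.

The count of mark $i\ge1$ is Poisson with mean $xu_i$, where $x=1/(12k)$. Expand $e^{-xu_i}(xu_i)^z/z!$ in powers of $u_i$ and cancel the first $k$ moments. Summing over $z$, the two laws of this count differ in $\ell_1$ by at most
$$\sum_{j>k}\frac{(2xk^2)^j}{j!}\le\sum_{j>k}(e/6)^j\le2^{-k}.$$
The counts are independent under both priors, so they can all be coupled to agree with probability at least $1-n2^{-k}\ge0.99$. Given the counts, the arrival times are independent and uniform whatever $u$ is. The coupling therefore extends to the processes on $[0,T]$. By Chebyshev's inequality, mark $0$ alone occurs at least $T/2\ge m_0$ times with probability at least $1-4/T\ge0.99$. ∎

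### 4.2 The Environment

There is one absorbing *death* state with reward $0$. Every other state pays $1/H$ for every action. These states form two groups.

**Tree.** There are $n_0\le S/4$ nodes in an $A$-ary tree, filled in breadth-first order. The tree has depth at most $d-2$ and at least $n_0/2$ leaves. At an internal node, each action moves to a child, and every child is reached by some action.

A *row* is a pair consisting of a leaf and an action, so there are $R\ge n_0A/2$ rows. Each row has its own law $p_u$. Outcome $0$ stays at the leaf, and outcome $i$ moves to choice state $i$.

**Choice states.** There are $n=S-n_0-1$ of them. Action $1$ returns to the root. The other actions are *risky*: they lead to death with probability $\zeta/\gamma$ and to the root otherwise.

Whatever the rows are, $V^*=1$ outside the death state. Set
$$q=128C_0\alpha/\Gamma .$$
For small $c$, the range of $\alpha$ in Theorem 2(a) ensures $q\le1/(2C_0d)$ and $\alpha\le A/(64C_0)$.

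Under the *null prior*, all rows are independent and ordinary. Under the *planted prior*, one uniformly random row $J$ is planted instead.

Call a null instance *typical* if every row satisfies $\frac1n\sum_iu_i\le2C_0$. Call a planted instance *typical* if row $J$ has at least $n/(2C_0)$ zero entries. Since $u_i\le k^2$ and $R\le S^2$, Hoeffding's inequality shows that both priors give typical instances with probability at least $0.99$ when $S\ge S_0$.

**Lemma 3.** *A typical planted instance has a $\zeta$-optimal SVP that offers all actions at $n/(2C_0)$ or more choice states. In a typical null instance, every safe SVP offers a risky action at no more than $n/(8C_0\alpha)$ choice states.*

*Proof.* **Planted instance.** Use single actions in the tree, routing from the root to row $J$. Offer all actions at the choice states where row $J$ has $u_i=0$, and only action $1$ at the other choice states. No risky action is reachable from the root. Every trajectory thus takes at most one risky action, which costs at most $\zeta$.

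**Null instance.** Let $\pi$ be safe, and let $X$ be the set of choice states where it offers a risky action. We may assume $X\ne\varnothing$. Choose a deterministic policy $\sigma$ within $\pi$ that takes a risky action everywhere on $X$. Put $D=1-V^\sigma$ and $y=D(\text{root})$. At a choice state,
$$D(i)=\gamma y+\zeta(1-y)\mathbf 1\{i\in X\}.$$
Safety at a state of $X$ gives $(\gamma-\zeta)y\le\Delta$. Since $\gamma\ge5/6$ by (3), we get $y\le2\Delta\le1/4$.

From the root, $\sigma$ reaches a leaf $v$ at some depth $h\le d-2$, so $y=\gamma^hD(v)$. For the row that $\sigma$ uses at $v$, put
$$w=\frac qn\sum_iu_i\le\frac1d,\qquad w_X=\frac qn\sum_{i\in X}u_i\ge\frac{q|X|}n .$$
The Bellman equation at $v$ reads
$$(1+w)D(v)=\gamma\big[D(v)+w\gamma y+w_X\zeta(1-y)\big].$$
Multiplying by $\gamma^h$ and rearranging,
$$\gamma^{h+1}w_X\zeta(1-y)=y\Big[\frac1H+w(1-\gamma^{h+2})\Big]\le\frac{y(1+wd)}H\le\frac{4\Delta}H .$$
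As $\gamma^{h+1}\ge1-d/H\ge1/2$, the left side is at least $w_X\zeta/4$. Therefore $|X|/n\le16/(q\Gamma)=1/(8C_0\alpha)$. ∎

### 4.3 Proof of Theorem 2(a) and (b)

**The size of the output separates the priors.** Put $\Lambda=A/(C_0\alpha)$, so that $1\le\Lambda/8$.

For (a), take $n_0=\lfloor S/4\rfloor$ and let $\mu$ be uniform on the choice states. By Lemma 3, a safe SVP on a typical null instance has size at most $1+\Lambda/8\le\Lambda/4$. An $\alpha$-competitive SVP on a typical planted instance has size at least $\Lambda/2$.

For (b), take $n_0=\lfloor S/(64C_0\alpha)\rfloor\ge1$ and let $\mu$ be uniform on all states. The tree and the death state contribute at most $\Lambda/32$ to the size, and $n\ge3S/4$. The two bounds become $9\Lambda/32$ and $3\Lambda/8$.

In both cases, a successful learner outputs a size below $\Lambda/3$ with probability at least $2/3-0.01$ under the null prior. Under the planted prior it does so with probability at most $1/3+0.01$.

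**Few queries cannot separate the priors.** Draw the sequence of answers for each row in advance. Couple the two experiments by using the same learner randomness and the same answers for all rows other than $J$. By Lemma 2, the first $m_0$ answers of row $J$ can be made to agree with probability at least $0.98$.

In the null experiment, a learner with $N$ queries samples at most $N/m_0$ rows more than $m_0$ times, and $J$ is independent of its run. The two outputs therefore differ with probability at most $0.02+N/(m_0R)$. This must be at least $1/3-0.02$, so
$$N\ge\frac{m_0R}4=\Omega\!\left(\frac{n_0A\cdot S\,\Gamma}{\alpha\log S}\right).$$
The two values of $n_0$ give (a) and (b). ∎

## 5 Conclusion

Safe recommendations can be learned from a sample nearly linear in the number of state-action pairs. Recommendations that also retain most of the available choice can require nearly as many samples as the transition table has entries, even on DAGs and even when $V^*$ is given. This limit applies to model-free and model-based methods alike. Committing to a default policy, such as a standard of care, removes the quadratic cost, in exchange for a more modest benchmark.

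Our bounds leave three gaps: the factor $O(d)$ between the two ranges of Theorem 1, the exact dependence on $\zeta$ and $\Delta$, and a factor $\alpha$ for uniform weights.

## References

Agarwal, A., Kakade, S., and Yang, L. F. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.

Audibert, J.-Y., Munos, R., and Szepesvári, C. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 2009.

Azar, M. G., Munos, R., and Kappen, H. J. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

Domingues, O. D., Ménard, P., Kaufmann, E., and Valko, M. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*, 2021.

Dräger, K., Forejt, V., Kwiatkowska, M., Parker, D., and Ujma, M. Permissive controller synthesis for probabilistic systems. *Logical Methods in Computer Science*, 2015.

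Fard, M. M. and Pineau, J. Non-deterministic policies in Markovian decision processes. *JAIR*, 2011.

Hamel-De le Court, E., Badings, T., Abate, A., Belardinelli, F., and Fabiano, F. Robust shielding for safe reinforcement learning. arXiv:2606.00270, 2026.

Jin, C., Krishnamurthy, A., Simchowitz, M., and Yu, T. Reward-free exploration for reinforcement learning. *ICML*, 2020.

Kearns, M., Mansour, Y., and Ng, A. Y. Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*, 1999.

Li, G., Wei, Y., Chi, Y., Gu, Y., and Chen, Y. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *NeurIPS*, 2020.

Raskhodnikova, S., Ron, D., Shpilka, A., and Smith, A. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 2009.

Song, Z. H. and Marrero, W. Flexible near-optimal policies under model uncertainty. arXiv:2611.38300, 2026.

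Tang, S., Modi, A., Sjoding, M. W., and Wiens, J. Clinician-in-the-loop decision making: Reinforcement learning with near-optimal set-valued policies. *ICML*, 2020.

Valiant, G. and Valiant, P. Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.

Wu, Y. and Yang, P. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

## A The Remaining Lower Bounds

### A.1 DAGs: Proof of Theorem 2(c)

Place $\ell=\lceil192C_0^2\alpha\rceil$ copies of the tree and choice states in sequence. Use $q=1$, $n_0=\lfloor n/(64C_0\alpha)\rfloor$, and the same row vectors in every copy.

Redirect outcome $0$ of each row, and each return to the root, to the root of the next copy. After the last copy comes an absorbing state with reward $1/H$. Take $n$ as large as $S$ allows, and turn the $O(\ell)$ unused states into further death states. The result is a DAG apart from its absorbing states. For small $c_\alpha$, we have $H\ge2\ell d$ and $A\ge64C_0\alpha$, and $n$ is large.

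In a typical planted instance, the SVP of Lemma 3, used in every copy, is again $\zeta$-optimal.

In a typical null instance, suppose a safe SVP offers a risky action at a fraction $x_j$ of the choice states of copy $j$. Every row reaches each choice state of its copy with probability at least $1/(3C_0n)$. Starting from the first root and taking every offered risk therefore leads to death with probability at least
$$1-e^{-z},\qquad z=\frac{\zeta}{3C_0}\sum_jx_j .$$
Any death occurs within $\ell d$ steps, and $\gamma^{\ell d}\ge1/2$. Safety thus gives $1-e^{-z}\le2(\zeta+\Delta)\le4\zeta\le1/2$, so $z\le8\zeta$. Hence
$$\frac1\ell\sum_jx_j\le\frac{24C_0}\ell\le\frac1{8C_0\alpha}.$$

Both conclusions of Lemma 3 now hold for the $\ell n$ choice states. The other states make up at most a fraction $1/(32C_0\alpha)$ of all states. A query to any copy of a row is a draw from the same $p_u$. The argument of Section 4.3 for uniform $\mu$ therefore gives $N\ge m_0R/4\ge c_\alpha S^2A/\log S$. ∎

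### A.2 Safety Alone: Proof of Theorem 2(d)

Take a death state and $S-1$ states that pay $1/H$. At each paying state $s$, an independent uniformly random action $J_s$ stays at $s$ surely. The other actions lead to death with probability $1/H$ and otherwise stay. Repeating one of them has value $1/(1+\gamma)\le2/3$, so safety forces $\pi(s)=\{J_s\}$.

Some state $s$ receives at most $N/(S-1)$ queries in expectation. With probability at least $2/3-0.05$, a successful learner outputs $\pi(s)=\{J_s\}$ after at most $N'=20N/(S-1)$ queries at $s$.

Compare this with a run in which $J_s$ behaves like the other actions. The first $\lfloor H/100\rfloor$ answers for $J_s$ agree with probability at least $0.99$. The comparison run is independent of $J_s$, so it outputs $\{J_s\}$ with probability at most $1/2$. Among its first $N'$ queries at $s$, it queries $J_s$ more than $H/100$ times with probability at most $100N'/(AH)$. Thus
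$$2/3-0.05\le0.51+100N'/(AH),$$
which gives $N=\Omega(SAH)$. ∎

## B Analysis of Algorithms 1 and 2

### B.1 Moving Certificates Between Models

Write $\mathrm{Var}_{sa}(W)$ for the variance of $W$ under $P_{sa}$, and let $0<\lambda\le1/4$. The next lemma is a form of the total variance argument of Azar et al. (2013).

**Lemma 4.** *Let $W\in[0,1]^S$. Suppose that $Q_W(s,a)\ge W(s)-\lambda\mathrm{Var}_{sa}(W)-\lambda/H$ for all $s$ and $a\in\pi(s)$. Then $V^\pi\ge W-8\lambda$.*

*Proof.* Fix such a pair, and put $v=\mathrm{Var}_{sa}(W)$ and $b=\lambda v+\lambda/H$. Since $r\le1/H$, we have $P_{sa}W\ge W(s)-1/H-b$. Hence $(P_{sa}W)^2\ge W(s)^2-2/H-2b$, and
$$\gamma P_{sa}(W^2)\ge v+(P_{sa}W)^2-1/H\ge W(s)^2+v-3/H-2b .$$
For $\Phi=W+2\lambda W^2$, this gives
$$Q_\Phi(s,a)\ge\Phi(s)+2\lambda v-6\lambda/H-(1+4\lambda)b\ge\Phi(s)-8\lambda/H .$$
Now apply (1) and use $\Phi\ge W$. ∎

Call $W\in[0,1]^S$ *accurate* if, for all $(s,a)$,
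$$|(\hat P_{sa}-P_{sa})W|\le\lambda\min\{\mathrm{Var}_{sa}(W),\widehat{\mathrm{Var}}_{sa}(W)\}+\lambda/H .$$
Lemma 4, applied in either model, yields the following principle.

> **Transfer.** If an accurate $W$ certifies $\pi$ in the true or the empirical model, then $\pi$ has worst-case value at least $W-8\lambda$ in the other.

In particular, if $V^*$ and $\hat V^*$ are both accurate, then
$$\|V^*-\hat V^*\|_\infty\le8\lambda. \tag{4}$$

To prove accuracy of data-dependent vectors, we use the absorbing-state idea of Agarwal et al. (2020). Put $\rho=\lambda/(6H)$.

**Lemma 5.** *Let $\mathcal W\subseteq[0,1]^S$ be a random set. Suppose that for each state $s$ there is a set of at most $M$ vectors in $[0,1]^S$, independent of the samples drawn at $s$, that approximates every member of $\mathcal W$ within $\rho$ in sup norm. If $m\ge4H\lambda^{-2}\log(5MSA/\delta)$, then all members of $\mathcal W$ are accurate with probability at least $1-\delta$.*

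*Proof.* Let $L=\log(5MSA/\delta)$. The mean of $m$ independent copies of a $[0,1]$-valued variable has error at most
$$\sqrt{2vL/m}+3L/m .$$
With $v$ the true variance, this fails with probability at most $2e^{-L}$, by Bernstein's inequality. With $v$ the empirical variance, it fails with probability at most $3e^{-L}$ (Audibert et al., 2009, Theorem 1). The displayed bound is at most $\lambda v+2L/(\lambda m)\le\lambda v+\lambda/(2H)$.

Take a union bound over all pairs $(s,a)$ and the $M$ vectors belonging to $s$. Moving a vector by $\rho$ changes the error by at most $2\rho$ and either variance by at most $\rho$. This adds at most $3\rho=\lambda/(2H)$. ∎

Below, *the grid* means the multiples of $\rho$ in $[0,1]$, of which there are at most $2/\rho$. We let $\pi^\circ$ be a $\zeta$-optimal SVP of size $\mathrm{OPT}$.

### B.2 Proof of Theorem 3

Set $\lambda=\Delta/32$. Let $\mathcal W$ contain $U[K,w]$ and $\hat U[K,w]$ for all blocks $K$ and all $w\in[0,1]^K$. It includes $V^*$ and $\hat V^*$. It also includes every solution of (2), and of the analogous system in the true model.

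For a state $s$, approximate these vectors by $U[K\cup\{s\},w']$ and $\hat U[K\cup\{s\},w']$ with $w'$ on the grid. By Section 3.1, Lemma 5 applies with $M=2S(2/\rho)^{2S/\alpha+2}$. This gives the stated $m$. Assume from now on that all members of $\mathcal W$ are accurate.

**Safety.** Each candidate is certified in the empirical model by its $\hat W$. If it passes step 3, then Transfer and (4) give
$$V^\pi\ge\hat W-8\lambda\ge(1-\zeta)V^*-\Delta/2-16\lambda=(1-\zeta)V^*-\Delta .$$

**Size.** Some block $K$ satisfies $\sum_{s\in K}\mu(s)|\pi^\circ(s)|\ge\mathrm{OPT}/\alpha$. Use the sets $\pi^\circ(s)$ on $K$, and let $W$ and $\hat W$ solve (2) in the true and the empirical model. In each model, the operator in (2) dominates the evaluation operator of any SVP that agrees with $\pi^\circ$ on $K$. In particular, $W\ge V^{\pi^\circ}$.

Let $\pi'$ agree with $\pi^\circ$ on $K$ and be greedy for $W$ elsewhere. Then $W$ certifies $\pi'$ in the true model. Transfer and (4) give
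$$\hat W\ge\hat V^{\pi'}\ge W-8\lambda\ge(1-\zeta)\hat V^*-16\lambda .$$
Since $16\lambda=\Delta/2$, this candidate passes step 3. Its size is at least $\mathrm{OPT}/\alpha$. ∎

### B.3 Proof of Theorem 4

We first analyze one round in a known MDP.

**Lemma 6.** *Let $f=\max\{0,(1-\zeta)V^*-\Delta/2\}$. Let $K$ contain each state independently with probability $p=1/(12\Gamma)$. Put $W=U[K,f|_K]$ and $\pi_K(s)=\{a:Q_W(s,a)\ge W(s)\}$. Then $W\ge f$, and every $\pi_K(s)$ is non-empty. Moreover, for any fixed SVP $\pi'$ with $V^{\pi'}\ge(1-\zeta)V^*-\Delta/4$,*
$$\Pr\big[\,|\pi_K|_\mu\ge(p/4)|\pi'|_\mu\,\big]\ge p/4 .$$

*Proof.* Rewards are non-negative, so an optimal action $a^*$ at $s$ satisfies $Q_f(s,a^*)\ge f(s)$. By monotonicity, $W\ge f$, and $a^*\in\pi_K(s)$ for $s\in K$. Outside $K$, the set $\pi_K(s)$ contains a maximizing action.

Fix $s$ and $a\in\pi'(s)$, and condition on $s\in K$. We claim that $a\in\pi_K(s)$ with probability at least $1/2$. This is clear if $f(s)=0$, so assume $f(s)>0$.

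Choose a deterministic policy $\sigma$ within $\pi'$ with $\sigma(s)=a$, and put $g=V^\sigma-f$. Then $g(s)\ge\Delta/4$, while $g\le\zeta+\Delta/2\le3\zeta/2$ everywhere. Run $\sigma$ from $s$. Let $\tau$ and $\tau'$ be the first positive times at which it is in $K$ and at $s$, respectively, so that $\tau\le\tau'$. With expectations over the trajectory and $\gamma^\infty=0$, put
$$\theta=\mathbb E\gamma^{\tau'}<1,\qquad Z=\mathbb E\big[\gamma^\tau\mathbf 1\{\tau<\tau'\}\big].$$
Outside $K$ we have $W\ge Q_W(\cdot,\sigma(\cdot))$. Iterating this inequality up to time $\tau$ gives
$$Q_W(s,a)\ge\mathbb E\Big[\sum_{t<\tau}\gamma^tr_t+\gamma^\tau f(s_\tau)\Big]=V^\sigma(s)-\mathbb E[\gamma^\tau g(s_\tau)]\ge f(s)+(1-\theta)\frac\Delta4-\frac{3\zeta}2Z .$$
Each state visited at a time $1\le t<\tau'$ lies in $K$ with probability $p$. The mean of $Z$ over $K$ is therefore at most
$$p\,\mathbb E\sum_{t<\tau'}\gamma^t=pH(1-\theta).$$
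By Markov's inequality, $Z\le2pH(1-\theta)$ with probability at least $1/2$. Since $3\zeta Hp=\Delta/4$, the claim follows.

Now let $F=\sum_s\mu(s)|\pi_K(s)\cap\pi'(s)|$. We have $F\le|\pi'|_\mu$ and $\mathbb EF\ge(p/2)|\pi'|_\mu$. Hence $F\ge(p/4)|\pi'|_\mu$ with probability at least $p/4$. ∎

*Proof of Theorem 4.* Set $\lambda=\Delta/64$. Let $\mathcal W$ consist of $V^*$, $V^{\pi^\circ}$, $\hat V^*$ and the vectors $\hat W$ computed in step 3. The first two are not random.

For a state $s$, approximate $\hat V^*$ by $\hat U[\{s\},x]$ with $x$ on the grid. Let $f_x$ be the result of step 1 with this vector in place of $\hat V^*$. Approximate each $\hat U[K,\hat f|_K]$ by pinning $K\setminus\{s\}$ at $f_x$ and $s$ at a second grid value. None of these approximations uses samples drawn at $s$. Lemma 5, with failure probability $\delta/2$, thus applies with $M=O(\Gamma\rho^{-2}\log(2/\delta))$. This gives the stated $m$.

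On that event, Transfer and (4) show that every candidate satisfies
$$V^\pi\ge\hat f-8\lambda\ge(1-\zeta)V^*-\Delta/2-16\lambda,$$
so every candidate is safe. They also show that
$$\hat V^{\pi^\circ}\ge(1-\zeta)\hat V^*-16\lambda=(1-\zeta)\hat V^*-\Delta/4 .$$
The last inequality concerns only the data, which are independent of the sets $K$. Whenever it holds, Lemma 6 applies in the empirical model with $\pi'=\pi^\circ$. Each round then reaches size $\mathrm{OPT}/(48\Gamma)$ with probability at least $1/(48\Gamma)$. All rounds fail with probability at most $\delta/2$. ∎

## C Learning Around a Default Policy: Proof of Theorem 5

The learner looks for a vector that is an approximate certificate at most of the relevant states, and then repairs it at the others. All candidates are tested on one common sample, in the spirit of Kearns et al. (1999).

Put
$$\kappa=\frac\Delta{13H},\qquad\varepsilon=\frac{\eta\kappa}{36AH},\qquad f=(1-\zeta)V^\sigma .$$
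Since $r\ge0$, we have $Q_f(s,\sigma(s))\ge f(s)$. Let $\pi^\circ$ attain $\mathrm{OPT}_\sigma$, and note that $\mathrm{OPT}_\sigma\ge1$. The learner has four sampling stages. Each uses fresh data and fails with probability at most $\delta/4$.

We use the following estimate twice. Let $W_0\in[0,1]^S$ and $\beta\ge0$ be given, and let $F\in[0,1]^S$ solve
$$F(s)=\min\{W_0(s),\ Q_F(s,\sigma(s))+\beta\}. \tag{5}$$
Draw $\tilde O(H^2/\kappa^2)$ samples per pair. Hoeffding's inequality gives $|(\hat P_{sa}-P_{sa})F|\le\kappa/H$ for all pairs. By contraction, the empirical solution of (5) is then within $\kappa$ of $F$.

**Candidates.** Taking $W_0=1$ and $\beta=0$ in (5) gives $F=V^\sigma$, so we obtain $\hat f$ within $\kappa$ of $f$. Let $\mathcal C$ be the set of vectors $W\in[0,1]^S$ whose entries are multiples of $\kappa$ and which satisfy $W\ge\hat f-2\kappa$. Then $\log|\mathcal C|\le S\log(2/\kappa)$, and every candidate satisfies $W\ge f-3\kappa$.

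Rounding $V^{\pi^\circ}$ down gives a candidate $W^\circ$ with $Q_{W^\circ}(s,a)\ge W^\circ(s)-\kappa$ for all $a\in\pi^\circ(s)$. For $W\in\mathcal C$, define
$$G(W)=\{(s,a):Q_W(s,a)\ge W(s)-3\kappa\},\qquad B(W)=\{s:(s,\sigma(s))\notin G(W)\}.$$

**Trials.** A trial at $(s,a)$ draws $O(\kappa^{-2}\log(1/\varepsilon))$ fresh transitions. A candidate $W$ *passes* if the resulting estimate of $Q_W(s,a)$ is at least $W(s)-2\kappa$. By Hoeffding's inequality:

- if $(s,a)\notin G(W)$, then $W$ passes with probability at most $\varepsilon$;
- if $a\in\pi^\circ(s)$, then $W^\circ$ passes with probability at least $1-\varepsilon$.

Let $\xi$ be the law of $(s,a)$ with $s\sim\mu$ and $a$ uniform. Start from $(s_0,a_0)\sim\xi$, follow $\sigma$ afterwards, and stop at time $t\ge1$ with probability $(1-\gamma)\gamma^{t-1}$. Let $\varphi$ be the law of the final state. One draw from $\varphi$ costs $H$ queries in expectation. Put $L=\log(8|\mathcal C|/\delta)$.

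**Screening.** Run $O(L/\varepsilon)$ trials at pairs $(s,\sigma(s))$ with independent $s\sim\varphi$. Discard every candidate that fails more than a fraction $2\varepsilon$ of them.

The candidate $W^\circ$ fails each trial with probability at most $\varepsilon$. A candidate with $\varphi(B(W))>8\varepsilon$ fails each with probability at least $4\varepsilon$. By Chernoff and union bounds, $W^\circ$ survives, and every survivor satisfies
$$\varphi(B(W))\le8\varepsilon. \tag{6}$$

**Selection.** Run $O(AL/\eta^2)$ trials at independent pairs drawn from $\xi$. Let $W$ be the survivor that passes most often.

The passing probability of $W^\circ$ is at least $(1-\varepsilon)\mathrm{OPT}_\sigma/A\ge1/(2A)$. By multiplicative Chernoff bounds and a union bound, the passing probability of $W$ is at least $1-\eta/4$ times that of $W^\circ$. It is also at most $\xi(G(W))+\varepsilon$. Since $\varepsilon\le\eta/4$,
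$$\xi(G(W))\ge(1-\eta/2)\,\mathrm{OPT}_\sigma/A-\varepsilon. \tag{7}$$

**Repair.** Let $F$ solve (5) with $W_0=W$ and $\beta=3\kappa$. The vector $f-3\kappa$ is a subsolution of this equation, so $F\ge f-3\kappa$. Also $Q_F(s,\sigma(s))\ge F(s)-3\kappa$ at every state.

Put $E=W-F\in[0,1]^S$. For $s\notin B(W)$, either $E(s)=0$ or
$$E(s)=W(s)-3\kappa-Q_F(s,\sigma(s))\le\gamma P_{s\sigma(s)}E .$$
Thus $E(s)\le\mathbf 1\{s\in B(W)\}+\gamma P_{s\sigma(s)}E$ everywhere. Iterating this inequality and using (6),
$$\mathbb E_{(s,a)\sim\xi}\,P_{sa}E\le H\varphi(B(W))\le8H\varepsilon .$$
By Markov's inequality, the pairs with $P_{sa}E>\kappa$ have $\xi$-mass at most $8H\varepsilon/\kappa$. Every other pair in $G(W)$ satisfies
$$Q_F(s,a)\ge W(s)-4\kappa\ge F(s)-4\kappa. \tag{8}$$

**Output.** Compute the empirical solution $\hat F$ from fresh samples, and return
$$\pi(s)=\{a:\hat Q_{\hat F}(s,a)\ge\hat F(s)-7\kappa\}.$$
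The difference $\hat Q_{\hat F}(s,a)-\hat F(s)$ is within $3\kappa$ of $Q_F(s,a)-F(s)$. Hence $\pi$ contains $\sigma$ and every pair satisfying (8). By (7),
$$|\pi|_\mu\ge(1-\eta/2)\mathrm{OPT}_\sigma-9AH\varepsilon/\kappa=(1-\eta/2)\mathrm{OPT}_\sigma-\eta/4\ge(1-\eta)\mathrm{OPT}_\sigma .$$
Every offered action satisfies $Q_F(s,a)\ge F(s)-10\kappa$. By (1),
$$V^\pi\ge F-10H\kappa\ge f-13H\kappa=(1-\zeta)V^\sigma-\Delta .$$

Screening uses $\tilde O(SAH^4/(\eta\Delta^3))$ queries in expectation, and selection uses $\tilde O(SAH^2/(\eta^2\Delta^2))$. The two applications of (5) use $\tilde O(SAH^4/\Delta^2)$. Their sum is within the stated bound. ∎
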